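# Inductive Inference Out of Order: A Nearly Tight Relativized Square-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima showed that if time-bounded Kolmogorov complexity can be approximated efficiently, then the output of any efficient $s$-bit program can be predicted in polynomial time within $O(s)$ rounds, for constant accuracy and confidence. Their predictor receives the symbols in the order of generation. Solomonoff's inefficient predictor needs no such restriction. We study the cost of removing it.

Under the same assumption, we give a polynomial-time predictor that makes $O(\sqrt{N(s+\log t)})$ mistakes on any $N$-bit string printed by an $s$-bit program in time $t$, in any order of revelation. Our main result is an oracle relative to which the assumption holds and this bound is optimal up to a factor $N^{o(1)}$. The lower bound holds for $\log^{16}N\le s\le N$ and infinitely many $N$, against uniform predictors that run in time $N^{\log N}$ and know the order in advance.

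For randomized sources with polylogarithmic descriptions and long symbols, a second such oracle makes every time-$N^k$ predictor fail on an $\Omega(1/\log k)$ fraction of all $N$ rounds, for infinitely many $N$. We also deduce that the best distribution-free sample complexity for learning polynomial-size circuits in time $2^{O(n)}$ that follows from the assumption by a relativizing proof is $2^{n/2\pm o(n)}$.

## 1 Introduction

Solomonoff's theory [Sol64] bounds the total error of a predictor by the description length of the source. The bound does not depend on the order in which the data arrive. Suppose that an $s$-bit program prints a string $x$ and an adversary uncovers its bits in any order. A majority vote among the programs consistent with the past makes at most $s$ mistakes [Lit88]. For randomized sources, the Bayesian mixture likewise has total Kullback–Leibler error $O(s)$ in every order.

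Hirahara and Nanashima [HN25] obtained an efficient version of this theory. Their assumption, $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, says that strings with short fast programs can be efficiently distinguished from strings with no short programs. Under it, they predict any $s$-bit, time-$t$ randomized source to within total variation distance $\epsilon$, on a $1-\delta$ fraction of the first $m$ rounds, once $m\ge O(s\epsilon^{-2}\delta^{-1})$. The running time is polynomial in the parameters and $t^{1/\delta}$ [HN25, Theorem 2.1]. See [GNO26] for a survey.

Their proof applies a chain rule to the observed sequence, so that sequence must itself have a short fast generator. Reordering the data can destroy this property, although it leaves the statistical bounds intact. Can their theorem be extended to arbitrary orders? If not, how many rounds does a bad order cost?

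## 2 Our Results

In our model a source outputs $N$ symbols. In each round, a new position is named, the predictor guesses the symbol at that position, and the symbol is revealed. Running time means total time over all rounds.

Our main theorem shows that, relative to an oracle satisfying the assumption of [HN25], a bad order can delay useful prediction for almost $\sqrt{sN}$ rounds. This happens already for deterministic sources.

**Theorem 2.1.** *Let $s=s(N)$ be any integer function with $\log^{16}N\le s\le N$ for large $N$. There is an oracle relative to which $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}P}$ and the following holds. For infinitely many $N=2^n$, there are $x\in\{0,1\}^N$ and $S\subseteq[N]$ with*
$$\mathrm K^{\mathsf{poly}(N)}(x)\le s\qquad\text{and}\qquad |S|\ge \sqrt{sN}\cdot 2^{-5n^{2/3}\log n}$$
*that have this property. If the positions of $S$ are revealed first, in increasing order, then every randomized predictor of description length at most $n^2$ and running time at most $N^{\log N}$ errs on at least $0.49|S|$ of them with probability at least $1-1/N$. This holds even if the predictor is given $S$ in advance.*

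The bound is nearly attained.

**Theorem 2.2.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, then there is a randomized polynomial-time predictor, given $N,s,t$ in unary, with the following guarantee. For every $x\in\{0,1\}^N$ with $\mathrm K^t(x)\le s$ and every adaptively chosen order, it makes $O(\sqrt{N(s+\log t)})$ mistakes with probability at least $1-2^{-N}$. This implication holds relative to every oracle.*

For a deterministic source, the total variation error of a prediction is its probability of being wrong. Take $\epsilon=\delta=1/5$, $t=\mathsf{poly}(N)$, and $s$ as in Theorem 2.1. Then $O(s)$ rounds suffice in the order of generation, while the best relativizing bound for arbitrary orders is $\sqrt{sN}\cdot N^{\pm o(1)}$. For polylogarithmic $s$, the gap is superpolynomial.

The closest earlier lower bound is due to Hirahara and Nanashima [HN21], building on Impagliazzo [Imp11]. Relative to their oracle, $\mathsf{DistPH}\subseteq\mathsf{AvgP}$, yet distribution-free learning over $\{0,1\}^n$ is hard for time $2^{n/\omega(\log n)}$. In terms of the domain size $N=2^n$, this concerns algorithms with running time $N^{o(1)}$. Theorem 2.1 allows time superpolynomial in $N$ and finds the exact exponent of the number of mistakes.

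Xiao [Xia10] and Blanc, Koch, Lange, Strassle, and Tan [BKLST26] also give oracles separating learning under samplable distributions from learning under arbitrary ones. The latter work treats online learning as well, but uses a random oracle, relative to which our assumption fails.

Our lower bounds are relativized and hold for infinitely many lengths. An unrelativized version of the lower bound in Theorem 2.1, for polylogarithmic $s$, would imply $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Our oracles satisfy the hypothesis under which the theorems of [HN25] are proved. Whether they can also be made to satisfy $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$, as the oracle of [HN21] does, remains open.

### 2.1 Randomized Sources

Theorem 2.2 still predicts most bits of a simple string. For randomized sources, a relativizing proof cannot make the fraction of bad rounds tend to zero in any fixed polynomial time.

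**Theorem 2.3.** *There is an oracle relative to which $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}P}$ and the following holds for every $k\ge2$ and every randomized time-$N^k$ predictor. For infinitely many $N$, there are an order, known to the predictor, and a randomized source such that:*

- *the source has description length $O(\log^2N)$ and outputs $N$ symbols of at most $N$ bits each, in polynomial time with an exponent independent of $k$;*
- *with probability at least $1/(40\log k)$ over the source's output and a uniformly random round, the prediction is at total variation distance more than $1/4$ from the true conditional distribution.*

In this world, confidence error $\delta$ requires time $N^{2^{\Omega(1/\delta)}}$. Thus [HN25, Theorem 2.1] has no relativizing extension to arbitrary orders, even with its time bound of $t^{O(1/\delta)}$ and with any polynomial in $s$ as the number of rounds.

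### 2.2 PAC Learning

Here *learning* means reaching error at most $1/3$ with probability at least $1/2$, from random examples. A time bound applies both to the learner and to each evaluation of its hypothesis, which may be randomized.

**Corollary 2.4.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, then polynomial-size circuits on $n$ inputs are learnable under every distribution from $2^{n/2}\mathsf{poly}(n)$ examples in time $2^{O(n)}$. This implication relativizes. Relative to some oracle satisfying the assumption, every uniform learner running in time $2^{n^2/2}$ needs $2^{n/2-o(n)}$ examples for infinitely many $n$.*

Under the same assumption, [HN25, Theorem 8.6] learns efficient $s$-bit concepts from $O(s+a)$ examples when the examples have an efficient $a$-bit sampler. The term $a$ is statistically unnecessary. We show that no relativizing proof replaces it by $o(a)$ in polynomial time.

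**Corollary 2.5.** *Relative to some oracle with $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}P}$, for every $k\ge 2$, every uniform time-$a^k$ learner needs $\Omega(a/\log k)$ examples for infinitely many $a$. This holds for concepts of description length $O(\log^2a)$ and samplers of description length $O(a)$, with $O(a)$-bit examples. The concepts and samplers run in a fixed polynomial time.*

## 3 Technical Overviews

This section is informal.

### 3.1 Prediction by Dilution

Suppose that we know $m$ bits of $x$, at positions that are expensive to describe. Fill the other positions with random bits. The resulting string has correlation about $m$ with $x$, so it can be compressed by $\Omega(m^2/N)-s$ bits without naming the positions. The assumed algorithm detects this once $m\gg\sqrt{sN}$.

Our predictor keeps only the bits on which it was wrong. It chooses its guesses so that these bits barely increase the probability of detection, and so there cannot be many of them.

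The argument is a mistake-driven form of Yao's hybrid argument [Yao82], related to the adaptive parameter choice in [HN25, Section 5]. Tests that tolerate noise were used for learning in [CIKK17; GK23].

### 3.2 An Oracle That Resists Dilution

We hide a random string $x$ behind a short key. The oracle must accept every compressible string, including those correlated with $x$. It may also accept a few others. We use this freedom to *mask* each query whose answer might be influenced by someone who knows $x_S$: such a query is accepted whatever $x$ is.

The masks depend on $S$, so programs can learn about $S$ from the oracle. Once a small superset of $S$ becomes cheap to describe, the predictor can dilute within that superset.

We therefore use nested random sets
$$[N]=B_0\supset B_1\supset\dots\supset B_I=S,\qquad |B_h|=N/R^h,$$
and ensure that using $B_h$ costs a program roughly $sR^h$ bits. Diluting $m$ known bits within $B_h$ saves about $m^2R^h/N$ bits. For $m\ll\sqrt{sN}$, the saving is below the cost at every scale at once.

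As in [Imp11; HN21], the oracle has levels with doubly exponential time bounds, and each level exposes more of a nested random structure. Those works use random restrictions, whose density must be smaller than the reciprocal of the algorithm's running time. That is impossible on a domain of size $N$ when the running time exceeds $N$.

We use a covering lemma instead. It assigns each mask to a scale in such a way that masks depending on deep scales are very rare. By duality, the lemma reduces to a bound on $\mathrm E\,2^{|S\cap S'|}$ for random sets that are spread at many scales. The duality between covers and spread measures comes from [Tal10; FKNP21], and second moments of planted distributions are used for spread measures in [MNSZ22]. The multiscale estimate, Lemma 6.1, is the main new ingredient.

**Organization of This Paper.** Section 4 sets up the oracles, and Section 5 proves Theorem 2.2. Section 6 proves the covering lemma. Section 7 proves Theorem 2.1 and Corollary 2.4. Section 8, which depends only on Section 4, proves Theorem 2.3 and Corollary 2.5.

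## 4 Preliminaries

Logarithms are to base 2, and $x_S$ is the restriction of $x$ to $S$. Fix an efficient universal oracle machine. We write $\mathrm K^{t,O}(w)$ for the length of a shortest program that prints $w$ within $t$ steps with oracle $O$, and $\mathrm K^O(w)$ when there is no time bound. We omit $O$ when it is clear. A $t$-step computation makes at most $t$ queries, each of length at most $t$.

**Definition 4.1** ([HN25, Definition 4.4]). An instance $(w,1^k,1^t)$ of $\mathrm{GapK^t\text{-}vs\text{-}K}$ is a yes-instance if $\mathrm K^t(w)\le k$, and a no-instance if $\mathrm K(w)>k+c_0\log(t|w|)$. The problem belongs to a class if it does so for some constant $c_0$.

Relative to an oracle, both complexity measures and the deciding algorithm use that oracle.

### 4.1 Oracles Built in Levels

An oracle is a set of queries. Let $t_j=2^{2^j}$. A *level-$j$ query* is a triple $(j,w,k)$ with $|w|\le t_j$ and $0\le k<t_j$. It is encoded with length greater than $t_j$ and at most $O(t_j)$. Its *weight* is $2^{-k}$, and $\mathrm{wt}(\cdot)$ denotes total weight.

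Let $X_j(O)$ be the set of level-$j$ queries $(j,w,k)$ with $\mathrm K^{t_j,O}(w)\le k$. This set does not depend on levels $j$ and above of $O$. Counting programs gives $\mathrm{wt}(X_j(O))\le2t_j$.

We call $O$ *valid at level $j$* if $X_j(O)\subseteq O$ and the level-$j$ queries in $O$ have total weight at most $3t_j$.

**Lemma 4.2.** *If $O$ is valid at every level, then $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}P}$ relative to $O$.*

*Proof.* Choose $c_1\ge2$ such that $\mathrm K^O(w)\le|w|+c_1$ for all $w$. On input $(w,1^k,1^t)$, accept if $k\ge|w|+c_1$. Otherwise, take the least $j$ with $t_j\ge t+|w|+c_1$, and accept iff $(j,w,k)\in O$. Here $t_j\le(t+|w|+c_1)^2$, so the algorithm runs in polynomial time.

All yes-instances are accepted. If $(j,w,k)\in O$, then $w$ lies in a list of at most $3t_j2^k$ strings that is computable from $j$, $k$, and $O$. Hence $\mathrm K^O(w)\le k+O(\log t_j)$. ∎

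Throughout, a bound on a conditional probability is asserted for every value of the conditioning variables.

**Lemma 4.3.** *Let $H\subseteq O$ be random oracles, and let $\mathcal I$ be a random variable that determines $H$. Suppose that $\Pr[q\in O\setminus H\mid\mathcal I]\le p$ for every query $q$.*

1. *A $t$-step computation whose inputs are determined by $\mathcal I$ and independent coins runs identically with $O$ and with $H$, except with probability at most $tp$.*
2. *$\mathrm E\,\mathrm{wt}(X_j(O)\setminus X_j(H))\le2t_j^2p$.*

*Proof.* Fix $\mathcal I$ and the coins. This fixes the run with $H$, and the run with $O$ differs only if one of its at most $t$ queries lies in $O\setminus H$. For the second item, apply the first to the fewer than $2^{k+1}$ programs of length at most $k$, and sum over $k<t_j$. ∎

**Stages.** We build each oracle in infinitely many stages. Before a stage, we have a finite set $O^{\rm old}$ and an index $j_0\ge1$. The set is valid at all levels below $j_0$ and contains no queries of level $j_0$ or higher. Initially, $O^{\rm old}=X_0(\emptyset)$ and $j_0=1$. We can always increase $j_0$ by one by adding $X_{j_0}(O^{\rm old})$.

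A stage first adds *key queries*, which are tagged with the stage and are longer than $t_{j_0-1}$. It then adds levels $j_0,\dots,J$ for some $J$. Everything added afterwards is longer than $t_J$. Therefore validity up to level $J$, and all computations of at most $t_J$ steps, are unaffected by later stages.

## 5 Prediction in Arbitrary Order

*Proof of Theorem 2.2.* Write bits as $\pm1$. We may assume $s\le N\le t$. Let $\mu=\lceil C\sqrt{N(s+\log t)}\rceil$ for a large constant $C$. We show that the predictor makes fewer than $2\mu$ mistakes, so we may assume $2\mu\le N$.

By Hoeffding's inequality, at most $2^Ne^{-\mu^2/(2N)}$ strings $w$ satisfy $\langle w,x\rangle\ge\mu$. Such a string is described by a program for $x$ and the rank of the set of positions where it differs from $x$. Here sets are ordered by size and then lexicographically, so ranks can be decoded in polynomial time. For a fixed polynomial $p$ and large enough $C$, we get
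$$\mathrm K^{p(t)}(w)\le N-\frac{\mu^2}{2N}+s+O(\log t)\le k:=N-5-\lceil c_0\log(p(t)N)\rceil .$$

Let $D(w)$ run the assumed algorithm on $(w,1^k,1^{p(t)})$, with error reduced to $1/10$. For $M\subseteq[N]$, let $\Phi(M)$ be the probability that $D$ accepts a string equal to $x$ on $M$ and uniform elsewhere.

A uniform string gives a no-instance with probability at least $15/16$, so $\Phi(\emptyset)<1/4$. If $|M|=2\mu$, then Chebyshev's inequality gives $\langle w,x\rangle\ge\mu$ except with probability $N/\mu^2\le1/10$. In that case $\Phi(M)\ge4/5$.

The predictor maintains the set $M$ of its mistakes. At a new position $v$, let $\Phi_+$ and $\Phi_-$ be the acceptance probabilities when $w_v$ is additionally fixed to $+1$ or $-1$. The predictor estimates both to within $1/(4N)$ and guesses the sign with the larger estimate. With polynomially many samples, all estimates are accurate with probability at least $1-2^{-N}$.

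Assume that they are. On a mistake, $\Phi_{x_v}\le\Phi_{-x_v}+1/(2N)$. Since $\Phi(M)=(\Phi_++\Phi_-)/2$,
$$\Phi(M\cup\{v\})=\Phi_{x_v}\le\Phi(M)+\frac1{4N}.$$
Thus $\Phi(M)<1/2$ throughout, and $|M|$ never reaches $2\mu$. Every step of this proof relativizes. ∎

## 6 A Multiscale Covering Lemma

In Sections 6 and 7, $n$ is a sufficiently large power of 8, and
$$N=2^n,\qquad R=2^{n^{2/3}},\qquad \eta=n^{-1/3}.$$
Thus $N^\eta=R$ and $R^\eta\ge n^4$.

**Lemma 6.1** (Overlap). *Let $c>0$ and $\lambda\ge0$, and let $d\ge0$ be an integer with $R^d\le N$. Let $S$ be a random subset of a set $V\subseteq[N]$ with $|V|\le cR^{2d}$. Suppose that*
$$\Pr[A\subseteq S]\le2^{\lambda+cR^u}R^{-u|A|}\qquad\text{for all }A\subseteq V\text{ and }1\le u\le d.\tag{1}$$
*If $S'$ is an independent copy of $S$, then $\mathrm E\,2^{|S\cap S'|}\le2^{\lambda+cR^2+2}$.*

*Proof.* If $d=0$, then $|V|\le c$ and the claim is immediate. Assume $d\ge1$, and put $\Lambda=\lambda+cR^2$.

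*Conditional marginals.* Let $\mathcal E$ be an event of probability at least $2^{-\xi}$, and put $\pi_v=\Pr[v\in S\mid\mathcal E]$. We claim that
$$\sum_{v\in V}\pi_v^{2-\eta}\le n(\xi+\Lambda).\tag{2}$$

For $1\le u\le d$, let $D_u=\{v:4R^{-u}\le\pi_v<4R^{1-u}\}$ and $m_u=\sum_{v\in D_u}\pi_v$. By Jensen's inequality and (1),
$$2^{m_u}\le\mathrm E\big[2^{|S\cap D_u|}\mid\mathcal E\big]\le2^\xi\sum_{A\subseteq D_u}\Pr[A\subseteq S]\le2^{\xi+\lambda+cR^u}(1+R^{-u})^{|D_u|}.$$
The last factor is at most $2^{2R^{-u}|D_u|}\le2^{m_u/2}$. Hence $m_u\le2(\xi+\lambda+cR^u)$. Using $R^{\eta d}\le N^\eta=R$, we obtain
$$\sum_{v\in D_u}\pi_v^{2-\eta}\le4R^{(1-u)(1-\eta)}m_u\le8\big(\xi+\lambda+cR^{1+\eta(u-1)}\big)\le8(\xi+\Lambda).$$

The remaining elements have $\pi_v<4R^{-d}$, so they contribute at most $16|V|R^{-d(2-\eta)}\le16cR$. Since $d\le n^{1/3}$, summing proves (2).

*The exponential moment.* Write $p(A)=\Pr[A\subseteq S]$. Then
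$$\mathrm E\,2^{|S\cap S'|}=\sum_{A\subseteq V}p(A)^2.$$
Fix $k\ge1$, and call a $k$-element set $A$ *heavy* if $p(A)\ge N^{-k}$. The other $k$-element sets contribute at most $N^k\cdot N^{-2k}\le2^{-k}$.

List a heavy set in any of its $k!$ orders. Every initial segment $A'$ also satisfies $p(A')\ge N^{-k}$. Applying (2) to the event $A'\subseteq S$, with $\xi=kn$, gives
$$\sum_{v\notin A'}p(A'\cup\{v\})^{2-\eta}\le n(kn+\Lambda)\,p(A')^{2-\eta}.$$
Summing over the elements one at a time, from last to first, we get
$$\sum_{A\text{ heavy}}p(A)^{2-\eta}\le\frac{(n(kn+\Lambda))^k}{k!}.$$

By (1) with $u=1$, every $k$-element set has $p(A)^\eta\le2^{\eta\Lambda}n^{-4k}$. Therefore
$$\sum_{A\text{ heavy}}p(A)^2\le2^{\eta\Lambda}n^{-k}\frac{((k+\Lambda)/n)^k}{k!}\le2^{\eta\Lambda}n^{-k}e^{(k+\Lambda)/n}\le2^{\Lambda-k}.$$
Including the empty set, the total is at most $1+\sum_{k\ge1}(2^{-k}+2^{\Lambda-k})\le2^{\Lambda+2}$. ∎

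The next lemma concerns a rare property of $x$. It covers the sets of positions on which fixing $x$ can make the property likely.

**Lemma 6.2** (Covering). *Let $c>0$ and $R^d\le N$. Fix $V_0\subseteq[N]$ of size divisible by $R^d$ and at most $cR^{2d}$. For $1\le u\le d$, let $V_u$ be a uniformly random subset of $V_{u-1}$ of size $|V_{u-1}|/R$. Let $x\in\{0,1\}^N$ be uniform, let $g:\{0,1\}^N\to[0,1]$, and let $\tau>0$.*

*There are events $\mathcal E_0,\dots,\mathcal E_d$, with $\mathcal E_u$ determined by $V_0,\dots,V_u$, such that:*

1. *for every outcome in which none of them occurs, $\mathrm E_x[g(x)\mid x_{V_d}=\alpha]\le\tau$ for all $\alpha$;*
2. *$\displaystyle\sum_{u=0}^d2^{cR^u}\Pr[\mathcal E_u]\le\tau^{-2}\,2^{2cR^2+2}\,\mathrm E\,g$.*

*Proof.* Consider the tree whose depth-$u$ nodes are the possible values of $(V_0,\dots,V_u)$. Give such a node capacity equal to $2^{cR^u}$ times its probability. A leaf with last set $S$ is *bad* if $\mathrm E[g\mid x_S=\alpha_S]>\tau$ for some $\alpha_S$.

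Take a set of nodes of minimum total capacity $W$ that meets every path from the root to a bad leaf. Let $\mathcal E_u$ consist of its depth-$u$ nodes. The first item holds, and the left side of the second item is $W$. We may assume $W>0$. The root alone meets every path, so $W\le2^c$ and $\lambda:=c-\log W\ge0$.

By the max-flow min-cut theorem, there is a measure of total mass $W$ on the bad leaves such that the mass below each node is at most its capacity. Draw a leaf from the normalized measure, and let $S$ be its last set.

Under the original distribution, $\Pr[A\subseteq V_u]\le R^{-u|A|}$. The normalized measure increases probabilities at depth $u$ by a factor of at most $2^{cR^u}/W$. Since $S\subseteq V_u$, the set $S$ satisfies (1).

Define $\varphi(x)=\mathrm E_S\big[2^{|S|}\,\mathbf 1\{x_S=\alpha_S\}\big]$. Then $\mathrm E_x[g\varphi]\ge\tau$. Two assignments, on $S$ and on $S'$, hold together with probability at most $2^{-|S\cup S'|}$. Hence $\mathrm E_x\varphi^2\le\mathrm E\,2^{|S\cap S'|}$. By Cauchy–Schwarz and Lemma 6.1,
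$$\tau^2\le\mathrm E\,g^2\cdot\mathrm E\,\varphi^2\le\mathrm E\,g\cdot\frac{2^{c+cR^2+2}}W .$$
Rearranging proves the second item. ∎

## 7 The Square-Root Lower Bound

We describe one stage. Take $n$ large compared with all earlier stages, and put $J=2\log n$, so that $t_J=2^{n^2}=N^{\log N}$. Let $I$ be the least integer with
$$R^I\ge\sqrt{N/s}\cdot R^{4\log n}.$$
Then $I\ge4\log n$ and $R^I\le N$.

Choose the following independently:

- a uniform key $\theta\in\{0,1\}^{\lfloor s/2\rfloor}$;
- a uniform string $x\in\{0,1\}^N$;
- sets $[N]=B_0\supset\dots\supset B_I$, where $B_h$ is a uniform subset of $B_{h-1}$ of size $N/R^h$.

Let $S=B_I$ and $m=|S|$. By the minimality of $I$,
$$m\ge\sqrt{sN}\,R^{-4\log n-1}\ge\sqrt{sN}\cdot2^{-5n^{2/3}\log n}.$$

The key queries placed in the oracle are the pairs $(\theta,v)$ with $x_v=1$. Hence $\mathrm K^{\mathsf{poly}(N)}(x)\le s$, and the map $v\mapsto x_v$ has an oracle circuit of size $\mathsf{poly}(s)$.

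### 7.1 Technical Lemmas

Write $B_{\le h}=(B_0,\dots,B_h)$. A *chain starting at $b$* is a sequence of random finite query sets $C_b\subseteq\dots\subseteq C_I$ in which $C_h$ is determined by $(\theta,x,B_{\le h})$. We set $C_{b-1}=\emptyset$. The chain is

- *public* if each $C_h$ is determined by $B_{\le h}$ alone;
- *$(b,\kappa)$-light* if $\mathrm E\,\mathrm{wt}(C_I\setminus C_{h-1})\le2^{-\kappa R^{h-b}}$ for $b\le h\le I$;
- *$(b,\kappa)$-stable* if $\Pr[q\in C_I\setminus C_{h-1}\mid\theta,x,B_{\le h-1}]\le2^{-\kappa R^{h-b}}$ for every $q$ and $b<h\le I$.

In the next two lemmas, all queries belong to one fixed level.

**Lemma 7.1** (Stabilization). *Let $C$ be a $(b,\kappa)$-light chain with $\kappa\ge2$. There is a chain $\widehat C$ with $\widehat C_I\supseteq C_I$ that is both $(b,\kappa/2)$-light and $(b,\kappa/2)$-stable. If $C$ is public, so is $\widehat C$.*

*Proof.* Put $e(h)=\kappa R^{h-b}$ and $E_I=C_I\setminus C_{I-1}$. Write $F_h=E_h\cup\dots\cup E_I$. For $h=I,\dots,b+1$, define
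$$E_{h-1}=(C_{h-1}\setminus C_{h-2})\cup\big\{q:\Pr[q\in F_h\mid\theta,x,B_{\le h-1}]>2^{-e(h)/2}\big\}.$$
Let $\widehat C_h=E_b\cup\dots\cup E_h$. Stability follows from $\widehat C_I\setminus\widehat C_{h-1}\subseteq F_h\setminus E_{h-1}$.

Let $f_h=\mathrm E\,\mathrm{wt}(F_h)$. Markov's inequality, applied to each query, gives
$$f_{h-1}\le2^{-e(h-1)}+(1+2^{e(h)/2})f_h.$$
Since $f_I\le2^{-e(I)}$ and $e(h)/2\ge e(h-1)+2$, downward induction yields $f_h\le2^{1-e(h)}\le2^{-e(h)/2}$. This proves lightness.

If $C$ is public, none of the conditional probabilities depends on $(\theta,x)$, so $\widehat C$ is public. ∎

**Lemma 7.2** (Masking). *Let $C$ be a $(b,\kappa)$-light chain, where $\kappa\ge n$, $b+2\le I$, and $8N\le\kappa R^{2I-b-2}$. There is a public $(b+2,\kappa/8)$-light chain $Z$ such that, for every $q$,*
$$\Pr[q\in C_I\setminus Z_I\mid B_{\le I},x_S]\le2^{-\kappa/8}.$$

*Proof.* Put
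$$e(h)=\kappa R^{h-b},\qquad e'(h)=\frac{e(h)}{8R^2},\qquad\tau=\frac{2^{-\kappa/8}}n.$$
For each query $q$, each $h\in\{b,\dots,I\}$, and each value of $B_{\le h}$, apply Lemma 6.2 with
$$V_u=B_{h+u},\qquad d=I-h,\qquad c=e'(h),\qquad g(x)=\Pr_\theta[q\in C_h\setminus C_{h-1}].$$
The size condition $N/R^h\le cR^{2d}$ is exactly $8N\le\kappa R^{2I-b-2}$. We obtain events $\mathcal E_{q,h,u}$ determined by $B_{\le h+u}$. Averaging over $B_{\le h}$ and summing over $q$ gives
$$\sum_q\mathrm{wt}(q)\sum_u2^{e'(h+u)}\Pr[\mathcal E_{q,h,u}]\le\tau^{-2}\,2^{e(h)/4+2}\,2^{-e(h)}\le4n^2\,2^{-\kappa/2}.\tag{3}$$

For $b+2\le i\le I$, put $q$ in $Z_i$ if some event $\mathcal E_{q,h,u}$ with $h+u\le i$ occurs. This is a public chain starting at $b+2$.

Suppose that $q\notin Z_I$. By Lemma 6.2, given $B_{\le I}$ and $x_S$, each event $q\in C_h\setminus C_{h-1}$ has probability at most $\tau$. There are at most $n$ values of $h$, so the required probability bound follows.

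It remains to check lightness. If $q\in Z_i\setminus Z_{i-1}$ or, more generally, $q\in Z_I\setminus Z_{i-1}$, then some $\mathcal E_{q,h,u}$ occurs with $e'(h+u)\ge e'(i)-\kappa/8$. For $i>b+2$, this is because $h+u\ge i$. For $i=b+2$, it is because $e'(i)=\kappa/8$. Summing (3) over $h$ gives
$$\mathrm E\,\mathrm{wt}(Z_I\setminus Z_{i-1})\le2^{\kappa/8-e'(i)}\cdot4n^3\,2^{-\kappa/2}\le2^{-e'(i)}.\qquad∎$$

### 7.2 Proof of the Lower Bound

*Proof of Theorem 2.1.* We add levels $j_0,\dots,J$ in order, maintaining the following invariant for parameters $(b,\kappa)$.

> The current oracle is $O=H_I\cup Y_I$, where $H$ and $Y$ are $(b,\kappa)$-stable chains, $H$ is public, and for every $q$,
> $$\Pr[q\in Y_I\setminus H_I\mid B_{\le I},x_S]\le2^{-\kappa}.\tag{4}$$

Initially, every $H_h$ is $O^{\rm old}$ and every $Y_h$ is the set of new key queries. The invariant holds with $(b,\kappa)=(0,\lfloor s/2\rfloor)$, because $\theta$ is independent of the conditioning in (4).

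Each level will replace $(b,\kappa)$ by $(b+2,\kappa/64)$. There are at most $2\log n$ levels. So at all times, including the end,
$$b\le4\log n\le I\qquad\text{and}\qquad\kappa\ge\frac s{3n^{12}}\ge n^3.\tag{5}$$

**Adding level $j$.** Put $e(h)=\kappa R^{h-b}$. Define $O_h=H_h\cup Y_h$ for $h\ge b$, and $O_{b-1}=H_b$. For $h>b$, stability gives
$$\Pr[q\in O_h\setminus O_{h-1}\mid\theta,x,B_{\le h-1}]\le2\cdot2^{-e(h)}.$$
For $h=b$, we have $O_b\setminus H_b\subseteq(Y_I\setminus H_I)\cup(H_I\setminus H_b)$. So (4) and stability give
$$\Pr[q\in O_b\setminus O_{b-1}\mid B_{\le b}]\le2\cdot2^{-e(b)}.$$
In both cases the conditioning determines $O_{h-1}$. By Lemma 4.3,
$$\mathrm E\,\mathrm{wt}\big(X_j(O_h)\setminus X_j(O_{h-1})\big)\le4t_j^2\,2^{-e(h)}\qquad(b\le h\le I).$$

Define a chain by
$$C_h=\big(X_j(O_b)\cup\dots\cup X_j(O_h)\big)\setminus X_j(H_b).$$
Every query in $C_I\setminus C_{h-1}$ belongs to $X_j(O_i)\setminus X_j(O_{i-1})$ for some $i\ge h$. The expected weight of these queries is therefore at most $8t_j^2\,2^{-e(h)}\le2^{-e(h)/2}$, by (5) and $t_j\le2^{n^2}$. Thus $C$ is $(b,\kappa/2)$-light.

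We now apply the technical lemmas.

1. Lemma 7.1 extends $C$ to a chain $\widehat C$ that is $(b,\kappa/4)$-light and $(b,\kappa/4)$-stable.
2. Lemma 7.2, applied to $\widehat C$, gives a public $(b+2,\kappa/32)$-light chain $Z$. Its size condition holds because $b+2\le4\log n$, and hence
$$\kappa R^{2I-b-2}\ge\frac{N R^{4\log n}}{3n^{12}}\ge32N.$$
3. Lemma 7.1 extends $Z$ to a public chain $\widehat Z$ that is $(b+2,\kappa/64)$-light and $(b+2,\kappa/64)$-stable.

For $h\ge b+2$, set
$$H_h^{\rm new}=H_h\cup X_j(H_b)\cup\widehat Z_h,\qquad Y_h^{\rm new}=Y_h\cup\widehat C_h.$$

The old chains contain no level-$j$ queries, and the additions contain only such queries. We can therefore check the invariant separately on the two parts. On the old part, the new parameters impose weaker conditions. On the new part, stability follows from steps 1 and 3, since $X_j(H_b)$ is determined by $B_{\le b}$ and belongs to every $H_h^{\rm new}$. Inequality (4) follows from step 2.

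The new level contains $X_j(O)$, since $X_j(O)\subseteq X_j(H_b)\cup C_I$. Its weight is at most $2t_j+\mathrm{wt}(\widehat C_I)+\mathrm{wt}(\widehat Z_I)$. By lightness and Markov's inequality, it is valid except with probability $2^{1-n^3}$.

**Fixing the random choices.** Consider any algorithm of description length at most $n^2$, clocked at $t_J$ steps and given $S$ and the parameters. We use two experiments.

- In the *prediction experiment*, it predicts the bits of $x_S$ in order. It succeeds if it makes fewer than $0.49m$ mistakes.
- In the *learning experiment*, it receives $\lfloor m/10\rfloor$ examples $(v,x_v)$, with $v$ uniform in $S$, and guesses all of $x_S$. It succeeds if it makes fewer than $0.4m$ errors.

First run the experiments with the oracle $H_I$. Given $B_{\le I}$, this oracle is fixed and $x_S$ is uniform. In the first experiment, the number of mistakes is binomial with parameters $m$ and $1/2$. In the second, at least $0.9m$ labels are independent of the guesses. Each experiment succeeds with probability $2^{-\Omega(m)}$.

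By (4), (5), and Lemma 4.3, replacing $H_I$ by $O$ changes either probability by at most $2^{n^2-n^3}$. Since $m\ge N^{1/3}$, each success probability with $O$ is at most $2^{-n^3/2}$, on average over the construction.

There are at most $2^{n^2+2}$ pairs of an algorithm and an experiment. By Markov's inequality and a union bound, we can fix $(\theta,x,B_{\le I})$ so that all new levels are valid and every success probability is at most $1/N$.

This completes the stage. The union of all stages is valid at every level, so Lemma 4.2 applies. ∎

### 7.3 Distribution-Free Learning

*Proof of Corollary 2.4.* For the upper bound, apply Theorem 2.2 to the truth table of the target, with $s=\mathsf{poly}(n)$ and $t=2^{O(n)}$. Feed the predictor $M$ random examples, answering repeated positions from memory. Use its state before a uniformly random round as the hypothesis.

The expected error is the expected number of mistakes divided by $M$, which is at most $2^{n/2}\mathsf{poly}(n)/M$. Markov's inequality gives the claim.

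For the lower bound, use the oracle above with $s=n^{16}$, the target $v\mapsto x_v$, and the uniform distribution on $S$. Suppose that a time-$2^{n^2/2}$ learner uses at most $m/10$ examples. Run it and evaluate its hypothesis on all of $S$. For large $n$, this takes at most $t_J$ steps.

If the hypothesis has error at most $1/3$, then Markov's inequality shows that fewer than $0.4m$ evaluations are wrong with probability at least $1/6$. The learning experiment would then succeed with probability at least $1/12>1/N$, a contradiction. ∎

## 8 Randomized Sources in Arbitrary Order

In this construction the order selects an input to a hidden affine map. The source presents the map through additive shares, a standard device from secure computation (cf. [FKN94]).

### 8.1 The Oracle

Each stage has a parameter $L\ge3$, and each value of $L$ is used infinitely often. Make $j_0$ sufficiently large in terms of $L$ and the earlier stages. Put
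$$m=t_{j_0},\qquad a=Lm,\qquad J=j_0+L-1,\qquad\text{so that}\qquad t_J=m^{2^{L-1}}.$$
Asymptotic notation in this section refers to $m\to\infty$ with $L$ fixed.

Choose a uniform key $\theta$ of length $\sigma=\log^2m$ and uniform vectors $\gamma_0,\dots,\gamma_a\in\mathbb F_2^m$. Define
$$G(z)=\gamma_0+\sum_{i=1}^az_i\gamma_i\qquad(z\in\mathbb F_2^a).$$
The values $G(z)$ are uniform and pairwise independent. The key query $(\theta,i,r)$, padded to length $m$, is in the oracle iff the $r$-th bit of $\gamma_i$ is 1.

Independently, choose $\mathbb F_2^a=\mathcal Z_0\supset\dots\supset\mathcal Z_L$, each a uniform subset of its predecessor of relative size $2^{-m}$. Then $\mathcal Z_L$ is a singleton $\{z^*\}$.

After adding $\ell$ levels, we maintain sets $H\subseteq O$. The current oracle $O$ is determined by $(\theta,G,\mathcal Z_{\le\ell})$, and $H$ is determined by $\mathcal Z_{\le\ell}$. For every value of $\mathcal Z_{\le\ell}$, every $z\in\mathcal Z_\ell$, and all $q$ and $\alpha$, we require
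$$\Pr_{\theta,G}[q\in O\setminus H\mid G(z)=\alpha]\le2^{-\kappa},\qquad\text{where }\kappa=\sigma/4^\ell.\tag{6}$$
For $\ell=0$, this holds with $H=O^{\rm old}$.

To add level $j=j_0+\ell$, put $Y=X_j(O)\setminus X_j(H)$ and $\tau=2^{-\kappa/4}$. Averaging (6) over $\alpha$ and applying Lemma 4.3 gives $\mathrm E\,\mathrm{wt}(Y)\le2t_j^2\,2^{-\kappa}$.

Fix $\mathcal Z_{\le\ell}$ and $q$. Let $g(G)=\Pr_\theta[q\in Y]$ and $\varepsilon=\mathrm E\,g$. Call $z$ *bad for $q$* if $\mathrm E[g\mid G(z)=\alpha]>\tau$ for some $\alpha$. We claim that
$$\Pr[\mathcal Z_{\ell+1}\text{ contains a point bad for }q]\le4\varepsilon/\tau^2.\tag{7}$$

This is trivial if $\varepsilon>\tau/2$. Otherwise, let $g_z=\mathrm E[g\mid G(z)]-\varepsilon$. These functions are orthogonal by pairwise independence, and $\langle g,g_z\rangle=\|g_z\|_2^2$. Bessel's inequality gives $\sum_z\|g_z\|_2^2\le\|g\|_2^2\le\varepsilon$.

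A bad point has $\|g_z\|_2^2\ge2^{-m}\tau^2/4$, so there are at most $4\varepsilon2^m/\tau^2$ bad points. Each lies in $\mathcal Z_{\ell+1}$ with probability at most $2^{-m}$. This proves (7).

Let $Z$ be the set of queries for which $\mathcal Z_{\ell+1}$ contains a bad point. Add $X_j(H)\cup Z$ to $H$, and add $X_j(H)\cup Y\cup Z$ to $O$. Then (6) holds for $\ell+1$. By (7),
$$\mathrm E\,\mathrm{wt}(Y\cup Z)\le10t_j^2\,2^{-\kappa/2}=m^{-\omega(1)}.$$
So the new level is valid with probability $1-m^{-\omega(1)}$.

After all $L$ levels, (6) and Lemma 4.3 give the following.

> $(*)$ A $t_J$-step computation whose inputs are determined by $z^*$, $G(z^*)$, and independent coins runs identically with $O$ and with $H$, except with probability $m^{-\omega(1)}$. Moreover, $G(z^*)$ is uniform and independent of $(H,z^*)$.

### 8.2 Proofs of the Lower Bounds

*Proof of Theorem 2.3.* The source reads $G$ using $\theta$ and draws uniform $\rho_1,\dots,\rho_a\in\mathbb F_2^m$. It outputs

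- the $2a$ symbols $\rho_i+\beta\gamma_i$, for $i\in[a]$ and $\beta\in\{0,1\}$;
- the $m$ bits of $y=\gamma_0+\sum_i\rho_i$, each padded to an $m$-bit symbol.

Thus $N=(2L+1)m$, and the description length and running time are as claimed.

The order first reveals the shares $u_i=\rho_i+z_i^*\gamma_i$ for $i\in[a]$, then the bits of $y$, and then everything else. The shares are uniform and independent of all choices made in constructing the oracle, and
$$y=G(z^*)+\sum_iu_i.$$

With the oracle $H$, each guess for a bit of $y$ is therefore correct with conditional probability at most $1/2$. By $(*)$, a $t_J$-step predictor with oracle $O$ makes at least $0.49m$ mistakes on these bits, except with probability $m^{-\omega(1)}$.

By Markov's inequality and a union bound, we can fix the stage so that its levels are valid and every such predictor of description length at most $\log m$ makes these mistakes with probability at least $0.99$. Lemma 4.2 then applies to the union of all stages.

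Once the stage is fixed, $G$ is fixed and the shares determine $y$. In each of these $m$ rounds, the true conditional distribution is thus a point mass. The total variation error is the probability of a wrong guess, so its average over these rounds and their histories is at least $0.48$. Since the error is at most 1, it exceeds $1/4$ with probability at least $0.3$. Over all $N$ rounds, it exceeds $1/4$ with probability at least
$$\frac{0.3}{2L+1}\ge\frac1{10L}.$$

Given $k\ge2$, use the stages with $L=\lceil\log k\rceil+2\le4\log k$. For these, $N^k\le m^{2k}\le t_J$. ∎

*Proof of Corollary 2.5.* Let the concept map $(z,r)$ to the $r$-th bit of $G(z)$. Let the examples be $(z^*,r)$ with $r$ uniform in $[m]$. The concept has description length $O(\log^2a)$, and the sampler has description length $O(a)$.

Use the learning experiment of Section 7.2, with $G(z^*)$ in place of $x_S$. By $(*)$, every $t_J$-step algorithm succeeds with probability $m^{-\omega(1)}$ on average. When fixing the stage, we can therefore also require success probability at most $0.01$ for all algorithms of description length at most $\log m$.

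Take $L=\lceil\log(k+2)\rceil+2$. Running a time-$a^k$ learner and evaluating its hypothesis on all $m$ examples then takes at most $t_J$ steps. As in Section 7.3, a learner using at most $m/10$ examples would give success probability at least $1/12$. Hence it needs more than $m/10=a/(10L)=\Omega(a/\log k)$ examples. ∎
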